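# A Short Proof of Bootstrap Validity for Change Point Detection in High Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhang and Liu test for a change in a group of regression coefficients by bootstrapping a de-biased lasso process. We give a short proof of their main theorem, the validity of this bootstrap, using only textbook inequalities. The key observation is that the bootstrap sample is a small perturbation of a sample with no change point. The printed theorem omits two conditions that its original proof uses. We state them and show by counterexamples that the theorem is false if either is dropped. The same estimates also give the localization rate and the power theorem.

## 1 Introduction

When regression data arrive in a natural order, the coefficients may change partway through the sample. We consider the model
$$Y_i=X_i^\top\beta_i+\epsilon_i,\qquad \beta_i=\beta^{(1)}\mathbf 1\{i\le k_0\}+\beta^{(2)}\mathbf 1\{i>k_0\},\qquad i=1,\dots,n,$$
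where $X_i\in\mathbb R^p$, $p\gtrsim n$, and $k_0=\lfloor nt_0\rfloor$ for a fixed unknown $t_0\in(0,1)$. Put $\delta=\beta^{(1)}-\beta^{(2)}$. Given a group $\mathcal G\subset\{1,\dots,p\}$, one wants to detect whether $\delta_j\ne0$ for some $j\in\mathcal G$, and then to estimate $t_0$.

For fixed $p$ the problem is classical (Quandt, 1960; Bai and Perron, 1998). In high dimensions, Lee et al. (2016), Wang et al. (2021) and Cho et al. (2024) studied estimation of the location. For models without a change, Zhang and Cheng (2017) bootstrapped the linear part of the de-biased lasso, and Dezeure et al. (2017) bootstrapped the whole estimator with the design held fixed. Liu, Zhang and Liu (2024), henceforth LZL, developed a bootstrap of the whole estimator for change point testing. Their main theorem says that it approximates the null distribution of their statistic. We know of no other proof of this theorem. All comparisons below refer to their arXiv version.

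We keep the usual plan of linearization followed by Gaussian approximation, and simplify it in three ways.

1. The bootstrap sample has an artificial change point. LZL treat it with a lasso theory for heterogeneous samples, bounds on the number of selected variables, and a case analysis. We compare every lasso fit, real or bootstrap, with the *true* coefficient vector. One oracle inequality then suffices.
2. Studentization only rescales a node-wise residual to a fixed length, so no consistency theorem for the estimated covariance matrix is needed.
3. Given the design, both statistics reduce to $\|A\xi\|_\infty$, with the same matrix $A$ and independent scalar noises $\xi_i$. Two short lemmas, proved here, replace the imported Gaussian approximation for partial sum processes and Nazarov's inequality.

Section 2 recalls the procedure and Section 3 states the results. Proofs are in the Appendix. The main theorem needs only Sections A, B, C.1 and D.

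Throughout, $L=\log(np)$ and $n$ is large. We write $a\lesssim b$ for $a\le Cb$ with $C$ independent of $n$ and $p$. "With high probability" (w.h.p.) means with probability $1-O((np)^{-c})$ for some $c>0$. For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry, and $\|v\|_{\mathcal G}=\max_{j\in\mathcal G}|v_j|$.

## 2 Methodology

### 2.1 The test statistic

Let $\tau_0\in(0,1/2)$, possibly depending on $n$, satisfy $t_0\in[\tau_0,1-\tau_0]$. Let $\mathcal K=\{\lfloor nt\rfloor:\tau_0\le t\le1-\tau_0\}$. For $k\in\mathcal K$ we call the integer intervals $(0,k]$ and $(k,n]$ the two *segments* of $k$. The design matrix is $\mathbf X$. Its rows in $I$ form $\mathbf X_I$, its $j$th column is $\mathbf X^j$, and its other columns form $\mathbf X^{-j}$.

The node-wise lasso is
$$\hat c_j\in\operatorname*{arg\,min}_{v\in\mathbb R^p:\ v_j=1}\ \frac{\|\mathbf Xv\|_2^2}{2n}+\lambda_{(j)}\|v_{-j}\|_1,\qquad \hat\tau_j^2=\frac{\|\mathbf X\hat c_j\|_2^2}{n}+\lambda_{(j)}\|(\hat c_j)_{-j}\|_1 .$$
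Let $\hat\Theta$ have rows $\hat\theta_j=\hat c_j/\hat\tau_j^2$, and put $\hat\omega_j=\|\mathbf X\hat\theta_j\|_2^2/n$. On a segment $I$, the lasso and its de-biased version are
$$\hat\beta_I\in\operatorname*{arg\,min}_v\ \frac{\|Y_I-\mathbf X_Iv\|_2^2}{2|I|}+\lambda_I\|v\|_1,\qquad \breve\beta_I=\hat\beta_I+\frac{\hat\Theta\mathbf X_I^\top(Y_I-\mathbf X_I\hat\beta_I)}{|I|}.$$
Define
$$Z(k)=\frac{k(n-k)}n\big(\breve\beta_{(0,k]}-\breve\beta_{(k,n]}\big),\qquad \hat k_{\mathcal G}\in\operatorname*{arg\,max}_{k\in\mathcal K}\|Z(k)\|_{\mathcal G},\qquad \hat k=\hat k_{\{1,\dots,p\}}.$$
Let $\tilde\beta_i=\hat\beta_J$, where $J$ is the segment of $\hat k$ containing $i$. The variance estimator and the statistic of LZL are
$$\hat\sigma^2=\frac1n\sum_i(Y_i-X_i^\top\tilde\beta_i)^2,\qquad T=\max_{k\in\mathcal K,\,j\in\mathcal G}\frac{|Z_j(k)|}{\hat\sigma\sqrt{n\hat\omega_j}}.$$

### 2.2 The bootstrap

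The following is Bootstrap-II of LZL. Draw $g\sim N(0,\mathbf I_n)$ independently of the data and set $Y_i^*=X_i^\top\tilde\beta_i+\hat\sigma g_i$. Compute $\hat\beta_I^*$ and $\breve\beta_I^*$ from $Y^*$. With $w_{ik}=\mathbf 1\{i\le k\}-k/n$, put
$$Z^*(k)=\frac{k(n-k)}n\big(\breve\beta^*_{(0,k]}-\breve\beta^*_{(k,n]}\big)-\sum_iw_{ik}\tilde\beta_i,\qquad T^*=\max_{k\in\mathcal K,\,j\in\mathcal G}\frac{|Z^*_j(k)|}{\hat\sigma\sqrt{n\hat\omega_j}}.$$
The level $\alpha$ test rejects if $T\ge\hat q$, where $\hat q$ is the $\lceil(1-\alpha)(B+1)\rceil$th smallest of $B$ independent draws of $T^*$.

## 3 Theoretical properties

### 3.1 Basic assumptions

Let $\Sigma=\operatorname{Cov}(X_1)$, and let $\Theta=\Sigma^{-1}=(\theta_{jl})$ have rows $\theta_j$. Let $s_j$ count the nonzero off-diagonal entries of $\theta_j$, and put $d=1\vee\max_js_j$. Let $s\ge1$ bound the size of the union of the supports of $\beta^{(1)}$ and $\beta^{(2)}$.

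Fix $\kappa>0$. A matrix $D$ with $m$ rows satisfies RE$(s)$ if $\|Dv\|_2\ge\kappa\sqrt m\|v_S\|_2$ whenever $|S|\le s$ and $\|v_{S^c}\|_1\le3\|v_S\|_1$.

- **(A.1)** The $X_i$ are i.i.d. and centered, with $\|v^\top X_i\|_{\psi_2}\lesssim\|v\|_2$ for all $v$.
- **(A.2)** The $\epsilon_i$ are i.i.d., centered and independent of $\mathbf X$, with $\|\epsilon_i\|_{\psi_2}\lesssim1$ and variance $\sigma^2\asymp1$.
- **(A.3)** $\max_j\|\theta_j\|_2\lesssim1$. W.h.p., each $\mathbf X^{-j}$ satisfies RE$(s_j)$, and $\mathbf X_I$ satisfies RE$(s)$ for each segment $I$.
- **(A.4)** $L=O(\lfloor n\tau_0\rfloor^\zeta)$ for some $0<\zeta<1/7$; $dL/\sqrt n\to0$; $s\sqrt nL/\lfloor n\tau_0\rfloor\to0$; and $|\mathcal G|\ge p^\gamma$ for some $\gamma>0$.
- **(A.5)** $\lambda_{(j)}\asymp\sqrt{\log p/n}$ and $\lambda_I\asymp\sqrt{\log p/|I|}$, with sufficiently large lower constants.

These are the assumptions of LZL in the form their proofs use. Those proofs apply sub-Gaussianity to linear combinations of covariates, take large tuning constants, and apply RE to mixtures of $\beta^{(1)}$ and $\beta^{(2)}$. From (A.4) we need only that
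$$L^7=o(n),\qquad (s+d)L=o(\sqrt n),\qquad \log|\mathcal G|\asymp L,\qquad |I|\gtrsim L\ \text{ for all segments } I .$$

### 3.2 Main results

#### 3.2.1 The validity of test size

**Theorem 3.1.** *Assume (A.1)–(A.5) and that there is no change point, that is, $\delta=0$. Then*
$$\sup_z\big|\mathbb P(T\le z)-\mathbb P(T^*\le z\mid\mathbf X,Y)\big|\le C\,\frac{sL^{3/2}}{\sqrt n}+o_p(1).\tag{3.1}$$
*In particular, the left side is $o_p(1)$ if*
$$sL^{3/2}/\sqrt n\to0.\tag{3.2}$$

**Corollary 3.2.** *Under the conditions of Theorem 3.1 and (3.2), the rejection probability tends to $\alpha$ as $n,B\to\infty$.*

LZL print the $o_p(1)$ conclusion without (3.2), and under the hypothesis $\|\delta\|_{\mathcal G}=0$. Their proof uses both of our conditions. Its Step 1 sets $\beta^{(1)}=\beta^{(2)}$. Its Step 4 applies Nazarov's inequality to a window of width of order $(d+s/\tau_0)L/\sqrt n$, and the resulting bound vanishes only if
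$$(d+s/\tau_0)L^{3/2}/\sqrt n\to0.$$
This is stronger than (3.2), so Theorem 3.1 covers every case that their argument covers.

Condition (3.2) follows from (A.4) when $\tau_0=O(L^{-1/2})$. It is also the sparsity condition of Zhang and Cheng (2017) and, for large groups, of Dezeure et al. (2017). The next result shows that the printed statement does need both corrections, and that the exponent $3/2$ is sharp.

**Proposition 3.3.** *There are models satisfying (A.1)–(A.5), with arbitrarily large tuning constants, of the following two kinds.*

1. *For any given $a\in(1,3/2)$: $\delta=0$, $\tau_0$ is fixed, $s\asymp\sqrt n/L^a$, and the left side of (3.1) tends to $1$ in probability.*
2. *$\|\delta\|_{\mathcal G}=0$, $s=d=1$, and the left side of (3.1) is not $o_p(1)$.*

#### 3.2.2 Analysis under the alternative

Here LZL add one assumption.

- **(A.6)** $s\|\delta\|_\infty=O(1)$.

Their localization and power theorems hold without (3.2).

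**Theorem 3.4.** *Assume (A.1)–(A.6), and let $\Delta=\|\delta\|_{\mathcal G}$.*

1. *If $\Delta\gg\sqrt{\log(|\mathcal G|n)/n}$, then w.h.p. $|\hat k_{\mathcal G}/n-t_0|\lesssim\log(|\mathcal G|n)/(n\Delta^2)$.*
2. *If $t_0(1-t_0)\Delta\ge C_0\sqrt{\log(|\mathcal G|n)/n}$ for a large constant $C_0$, then the rejection probability tends to $1$ as $n,B\to\infty$.*

## 4 Conclusions

The validity of the LZL bootstrap follows from one lasso inequality, one algebraic identity, and a Gaussian approximation for a fixed matrix. Two cases are settled neither here nor by LZL. The first is the null distribution when a bounded change occurs outside $\mathcal G$, since our second example uses a large change. The second is whether (3.2) can be weakened when both segments share a tuning constant, since our first example uses different constants, as (A.5) permits.

# Appendix

## A Notation and standard facts

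Let $e_j$ be the coordinate vectors. Put
$$H_i=X_iX_i^\top-\Sigma,\qquad E_i=\hat\Theta X_iX_i^\top-\mathbf I,\qquad h(k,k')=\sum_iw_{ik}w_{ik'}=k\wedge k'-\frac{kk'}n,$$
and write $H_I$, $E_I$ for the sums over $i\in I$. Let $r(x)=\sqrt{xL}+L$. Then $r$ increases, $r(x)/x$ decreases, and $r(|I|)\asymp\sqrt{|I|L}$ for segments.

We quote the following facts (Boucheron et al., 2013; Vershynin, 2018). The $\xi_i$ are independent and centered.

- *Bernstein.* If $\|\xi_i\|_{\psi_1}\lesssim1$, then $|\sum_{i\le m}\xi_i|\lesssim\sqrt{mx}+x$ with probability at least $1-2e^{-x}$. This applies to centered products of two variables with bounded $\psi_2$ norms.
- *Hoeffding.* If $\|\xi_i\|_{\psi_2}\lesssim1$, then $|a^\top\xi|\lesssim\sqrt x\|a\|_2$ with probability at least $1-2e^{-x}$.
- *Gaussian maxima.* Let $W\in\mathbb R^N$, $N\ge2$, be centered Gaussian with variances at most $1$. Then $\mathbb E\|W\|_\infty\lesssim\sqrt{\log N}$ and $\operatorname{Var}\|W\|_\infty\le1$. If $\mathbb E(W_q-W_{q'})^2\gtrsim1$ for all $q\ne q'$, then $\mathbb E\|W\|_\infty\gtrsim\sqrt{\log N}$ (Sudakov).

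## B Useful lemmas

The lemmas below use known methods, and all are proved in Section D. The first is a standard oracle inequality (Bickel et al., 2009). The second follows the node-wise analysis of van de Geer et al. (2014).

**Lemma B.1.** *Let $D$ have $m$ rows and satisfy RE$(s)$. Let $y=D\beta+f+\eta$, where $\beta$ has at most $s$ nonzero entries and $\|D^\top\eta\|_\infty\le m\lambda/4$. Then every minimizer $\hat\beta$ of $v\mapsto\|y-Dv\|_2^2/(2m)+\lambda\|v\|_1$ satisfies*
$$\|D(\hat\beta-\beta)\|_2^2+m\lambda\|\hat\beta-\beta\|_1\le2\|f\|_2^2+9sm\lambda^2/\kappa^2 .$$

**Lemma B.2.** *Assume (A.1)–(A.5). W.h.p., for all $j$, all intervals $I$, and all $u,v\in V:=\{e_l,\theta_l,\hat\theta_l:l\le p\}$:*

- (a) $|u^\top H_Iv|\lesssim r(|I|)$ *and* $\|\mathbf X_Iu\|_2^2\lesssim|I|+L$;
- (b) $\hat\omega_j\asymp1$ *and* $\big\|\mathbf X\hat\theta_j/\sqrt{\hat\omega_j}-\mathbf X\theta_j/\sqrt{\theta_{jj}}\big\|_2\lesssim\sqrt{dL}$;
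- (c) $\|E_I\|_\infty\lesssim r(|I|)$;
- (d) $\sum_i|\theta_j^\top X_i|^3\lesssim n$.

In the next two lemmas $W\sim N(0,\Gamma)$ has $N\le e^L$ coordinates. Lemma B.3 merges the interpolation arguments of Chernozhukov et al. (2013, 2015). The integration by parts behind Lemma B.4 appears in arXiv:2612.24214, and the statement also follows from Vijaykumar (2026).

**Lemma B.3.** *Let $\xi_1,\dots,\xi_n$ be independent, with mean $0$, variance $1$ and $\|\xi_i\|_{\psi_2}\lesssim1$. Let $A$ be a fixed $N\times n$ matrix and let $\nu\ge2L\|A\|_\infty$. For all $z$,*
$$\mathbb P(\|W\|_\infty\le z-2\nu)-C\varrho\le\mathbb P(\|A\xi\|_\infty\le z)\le\mathbb P(\|W\|_\infty\le z+2\nu)+C\varrho,$$
*where $\varrho=L\nu^{-2}\|AA^\top-\Gamma\|_\infty+L^2\nu^{-3}\max_q\sum_i|A_{qi}|^3$.*

**Lemma B.4.** *If $\max_q\Gamma_{qq}\le1$ and $\mathbb E\|W\|_\infty\gtrsim\sqrt L$, then $\mathbb P(z\le\|W\|_\infty\le z+\nu)\lesssim\nu\sqrt L+1/L$ for all $z$ and all $\nu>0$.*

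## C Proof of main results

In this section we condition on a design for which Lemma B.2 and the RE conditions hold. All bounds are uniform over such designs. Let $\xi$ be $\epsilon/\sigma$ or $g$. For any family of $(np)^{O(1)}$ vectors $a$ determined by $\mathbf X$, Hoeffding's inequality gives w.h.p.
$$|a^\top\xi|\lesssim\sqrt L\,\|a\|_2 .\tag{C.1}$$
In particular, by Lemma B.2(a), for all intervals $I$ and all $u\in V$,
$$|u^\top\mathbf X_I^\top\xi_I|\lesssim r(|I|).\tag{C.2}$$

### C.1 Proof of Theorem 3.1

Write $\beta=\beta^{(1)}=\beta^{(2)}$. The bounds in Steps 1 and 2 hold w.h.p.

**Step 1 (The lasso fits).** By (C.2) and (A.5), Lemma B.1 applies on every segment with $f=0$. It gives
$$\|\mathbf X_I(\hat\beta_I-\beta)\|_2^2+r(|I|)\,\|\hat\beta_I-\beta\|_1\lesssim sL.\tag{C.3}$$
Put $f_i=X_i^\top(\tilde\beta_i-\beta)$. Applying (C.3) to the two segments of $\hat k$ gives $\|f\|_2^2\lesssim sL$. Since $\hat\sigma=\|\epsilon-f\|_2/\sqrt n$, Bernstein's inequality for $\|\epsilon\|_2^2$ yields $|\hat\sigma-\sigma|\lesssim\sqrt{sL/n}$.

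Now
$$Y^*=\mathbf X\beta+f+\hat\sigma g .$$
Hence Lemma B.1 shows that (C.3) also holds for $\hat\beta_I^*$, with the same $\beta$.

**Step 2 (Linearization).** By the definition of $\breve\beta_I$,
$$|I|\,\breve\beta_I=\sum_{i\in I}(\beta_i+\hat\Theta X_i\epsilon_i)+R_I,\qquad R_I=\sum_{i\in I}E_i(\beta_i-\hat\beta_I).$$
Therefore, with or without a change point,
$$Z(k)-\sum_iw_{ik}\beta_i=\sum_iw_{ik}\hat\Theta X_i\epsilon_i+\frac{n-k}nR_{(0,k]}-\frac knR_{(k,n]}.\tag{C.4}$$
Replacing $(\beta_i,\epsilon_i,\hat\beta_I)$ by $(\tilde\beta_i,\hat\sigma g_i,\hat\beta_I^*)$ on the right side gives $Z^*(k)$. In the present case $\sum_iw_{ik}\beta_i=0$, and the two remainders are
$$R_I=E_I(\beta-\hat\beta_I),\qquad R_I^*=E_I(\beta-\hat\beta_I^*)+\sum_JE_{I\cap J}(\hat\beta_J-\beta),$$
where $J$ runs over the segments of $\hat k$. By Lemma B.2(c) and Step 1, each term has sup norm $O(sL)$.

Let $A$ have rows indexed by $(j,k)\in\mathcal G\times\mathcal K$ and entries
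$$A_{(j,k),i}=w_{ik}\,\theta_j^\top X_i\big/\sqrt{n\theta_{jj}} .$$
Its rows have bounded Euclidean norm, so $\|A\xi\|_\infty\lesssim\sqrt L$ by (C.1). We make three changes in $T$ and $T^*$.

- Dropping the remainders costs $O(sL/\sqrt n)$.
- Replacing $\hat\theta_j/\sqrt{\hat\omega_j}$ by $\theta_j/\sqrt{\theta_{jj}}$ costs $O(\sqrt d\,L/\sqrt n)$, by (C.1) and Lemma B.2(b).
- Replacing $\hat\sigma$ by $\sigma$ in $T$ costs $O(\sqrt s\,L/\sqrt n)$. In $T^*$ the factor $\hat\sigma$ cancels.

Thus
$$\big|T-\|A\epsilon/\sigma\|_\infty\big|+\big|T^*-\|Ag\|_\infty\big|\lesssim(s+\sqrt d)L/\sqrt n.\tag{C.5}$$

**Step 3 (Gaussian approximation).** Let $W$ be centered Gaussian with the nonrandom covariance
$$\Gamma_{(j,k),(j',k')}=\frac{h(k,k')}n\cdot\frac{\theta_{jj'}}{\sqrt{\theta_{jj}\theta_{j'j'}}},$$
and let $F$ be the distribution function of $\|W\|_\infty$. By (A.1) the eigenvalues of $\Theta$ are bounded below, and by (A.3) $\theta_{jj}\lesssim1$. So at $k=\lfloor n/2\rfloor$ we have $\mathbb E(W_{j,k}-W_{j',k})^2\gtrsim1$ for $j\ne j'$. Sudakov's inequality gives $\mathbb E\|W\|_\infty\gtrsim\sqrt{\log|\mathcal G|}\asymp\sqrt L$, and Lemma B.4 applies.

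As a function of $i$, the product $w_{ik}w_{ik'}$ is constant on each of at most three intervals. Since $\theta_j^\top\Sigma\theta_{j'}=\theta_{jj'}$, Lemma B.2(a) and (d) give
$$\|AA^\top-\Gamma\|_\infty\lesssim\sqrt{L/n},\qquad\|A\|_\infty\lesssim\sqrt{L/n},\qquad\max_q\sum_i|A_{qi}|^3\lesssim n^{-1/2}.$$
Put $\chi=(L^7/n)^{1/8}\to0$ and $\nu=\chi/\sqrt L$. Then $L\|A\|_\infty/\nu\lesssim\chi^3$ and $\varrho\lesssim\chi$ in Lemma B.3. Lemmas B.3 and B.4 yield, for both choices of $\xi$,
$$\sup_z\big|\mathbb P(\|A\xi\|_\infty\le z\mid\mathbf X)-F(z)\big|\lesssim\chi+1/L.\tag{C.6}$$

**Step 4 (Conclusion).** We have $(\sqrt d\,L^{3/2}/\sqrt n)^2=(dL/\sqrt n)(L^2/\sqrt n)\to0$. By Lemma B.4, a shift of the size in (C.5) therefore changes $F$ by at most $CsL^{3/2}/\sqrt n+o(1)$. Combining this with (C.6) and averaging over $\mathbf X$ bounds $\sup_z|\mathbb P(T\le z)-F(z)|$ by the same quantity.

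The law of $Ag$ given $(\mathbf X,Y)$ is its law given $\mathbf X$. By Markov's inequality, the probability given $(\mathbf X,Y)$ that (C.5) fails is $o_p(1)$. Hence
$$\sup_z|\mathbb P(T^*\le z\mid\mathbf X,Y)-F(z)|\le CsL^{3/2}/\sqrt n+o_p(1).$$
The triangle inequality gives (3.1). ∎

### C.2 Proof of Corollary 3.2

By Step 4 and the Glivenko–Cantelli theorem, which is uniform over distributions, the empirical distribution function of the $B$ draws is uniformly within $o_p(1)$ of $F$. Since $F$ is continuous, $F(\hat q)\to1-\alpha$ in probability. By Step 4 again, $F(T)$ is asymptotically uniform on $[0,1]$. Hence $\mathbb P(T\ge\hat q)\to\alpha$. ∎

### C.3 Proof of Theorem 3.4

By (A.6), $\|\delta\|_1\lesssim1$. Let $I$ be a segment of $k$, let $\bar\beta_I$ be the average of $\beta_i$ over $I$, and let $J$ be the interval between $k$ and $k_0$. Either $\beta_i$ is constant on $I$, or $J\subset I$ and $\beta_i-\bar\beta_I=\pm(\mathbf 1\{i\in J\}-|J|/|I|)\delta$ on $I$. Since $r(x)/x$ decreases, Lemma B.2 gives
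$$\Big\|\sum_{i\in I}H_i(\beta_i-\bar\beta_I)\Big\|_\infty+\Big\|\sum_{i\in I}E_i(\beta_i-\bar\beta_I)\Big\|_\infty\lesssim r(|I|\wedge|k-k_0|).\tag{C.7}$$
Because $\sum_{i\in I}(\beta_i-\bar\beta_I)=0$, the first bound lets us apply Lemma B.1 with $\eta_i=\epsilon_i+X_i^\top(\beta_i-\bar\beta_I)$. So (C.3) holds with $\bar\beta_I$ in place of $\beta$. The second bound then gives $\|R_I\|_\infty\lesssim sL+r(|k-k_0|)$.

Write $Z(k)=h(k,k_0)\delta+N(k)$. We have $w_{ik}-w_{ik_0}=\pm(\mathbf 1\{i\in J\}-|J|/n)$, so (C.2) and (C.4) give
$$\|N(k)\|_\infty\lesssim\sqrt{nL},\qquad\|N(k)-N(k_0)\|_\infty\lesssim\sqrt{|k-k_0|L}+sL.\tag{C.8}$$

**Part 1.** Take $k=\hat k_{\mathcal G}$, $x=|k-k_0|$ and $q=h(k,k_0)/h(k_0,k_0)$. Then $0\le q\le1-x/n$, and
$$Z(k)=qZ(k_0)+(1-q)N(k_0)+\big(N(k)-N(k_0)\big).$$
Since $\|Z(k_0)\|_{\mathcal G}\le\|Z(k)\|_{\mathcal G}$, the triangle inequality yields
$$(1-q)\big(\|Z(k_0)\|_{\mathcal G}-\|N(k_0)\|_{\mathcal G}\big)\le\|N(k)-N(k_0)\|_{\mathcal G}.$$
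The bracket on the left is at least $h(k_0,k_0)\Delta-C\sqrt{nL}\gtrsim n\Delta$. Thus $x\Delta\lesssim\sqrt{xL}+sL$. As $s\Delta\lesssim1$, we get $x+1\lesssim L/\Delta^2$. This is the claim, because $L\asymp\log(|\mathcal G|n)$.

**Part 2.** Let $\beta_i^\circ$ be the average of the true coefficients over the segment of $\hat k$ containing $i$, and put $f_i=X_i^\top(\tilde\beta_i-\beta_i^\circ)$. Then $\|f\|_2^2\lesssim sL$, and
$$\sqrt n\,\hat\sigma\le\|\epsilon\|_2+\|\mathbf X\delta\|_2+\|f\|_2\lesssim\sqrt n .$$
The sequence $\beta_i^\circ$ has one jump, of $\ell_1$ norm at most $\|\delta\|_1$. So (C.7) holds for it, with $\hat k$ in place of $k_0$. Since $Y_i^*=X_i^\top\beta_i^\circ+f_i+\hat\sigma g_i$, Lemma B.1 gives (C.3) for $\hat\beta_I^*-\bar\beta_I^\circ$. Therefore
$$R_I^*=\sum_{i\in I}E_i(\tilde\beta_i-\beta_i^\circ)+\sum_{i\in I}E_i(\beta_i^\circ-\bar\beta_I^\circ)+E_I(\bar\beta_I^\circ-\hat\beta_I^*)$$
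has sup norm $O(sL+\sqrt{nL})$. Hence $\hat\sigma T^*\le C\sqrt L$ w.h.p.

By Markov's inequality, the fraction of the $B$ draws that violate this bound is $o_p(1)$. So $\hat\sigma\hat q\le C\sqrt L$ with probability tending to one. On the other hand, (C.8) gives $\hat\sigma T\ge c\sqrt n\,t_0(1-t_0)\Delta-C\sqrt L$, which is larger once $C_0$ is large. ∎

## D Proofs of useful lemmas

### D.1 Proof of Lemma B.1

Let $v=\hat\beta-\beta$, $\Lambda=m\lambda$, and let $S$ be the support of $\beta$. The Karush–Kuhn–Tucker (KKT) condition is $D^\top(f+\eta-Dv)=\Lambda z$, with $z$ a subgradient of $\|\cdot\|_1$ at $\hat\beta$. Take the inner product with $v$ and use
$$z^\top v\ge\|v_{S^c}\|_1-\|v_S\|_1,\qquad\eta^\top Dv\le\tfrac14\Lambda\|v\|_1,\qquad f^\top Dv\le\tfrac12\|f\|_2^2+\tfrac12\|Dv\|_2^2 .$$
Rearranging gives
$$2\|Dv\|_2^2+\Lambda\|v\|_1\le2\|f\|_2^2+2\Lambda\big(3\|v_S\|_1-\|v_{S^c}\|_1\big).$$
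If the last term is negative, we are done. Otherwise RE$(s)$ applies, and that term is at most $6\Lambda\sqrt s\,\|Dv\|_2/(\kappa\sqrt m)\le\|Dv\|_2^2+9s\Lambda^2/(\kappa^2m)$. ∎

### D.2 Proof of Lemma B.2

Bernstein's inequality and a union bound give (a) for the nonrandom vectors $e_l,\theta_l$. Taking $|I|=1$ shows that $|\theta_j^\top X_i|\le C\sqrt L$. Hoeffding's inequality for the variables $(|\theta_j^\top X_i|\wedge C\sqrt L)^3$ then bounds the sum in (d) by $O(n+\sqrt nL^2)=O(n)$.

By (A.1) and (A.3), $\theta_{jj}\asymp1$. Put $c_j=\theta_j/\theta_{jj}$. Then $\mathbf X^j=-\mathbf X^{-j}(c_j)_{-j}+\mathbf Xc_j$ is an $s_j$-sparse regression. Since $\Sigma\theta_j=e_j$, part (a) gives $\|(\mathbf X^{-j})^\top\mathbf Xc_j\|_\infty\lesssim\sqrt{nL}$ and $\|\mathbf Xc_j\|_2=\sqrt{n/\theta_{jj}}+O(\sqrt L)$. By Lemma B.1,
$$\|\mathbf X(\hat c_j-c_j)\|_2\lesssim\sqrt{dL},\qquad\|\hat c_j-c_j\|_1\lesssim d\sqrt{L/n}=o(1).$$
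So $\sqrt{\theta_{jj}}\,\mathbf X\hat c_j$ has length $\sqrt n+O(\sqrt{dL})$ and lies within $O(\sqrt{dL})$ of $\mathbf X\theta_j/\sqrt{\theta_{jj}}$. Rescaled to length $\sqrt n$, it equals $\mathbf X\hat\theta_j/\sqrt{\hat\omega_j}$. This proves the second claim in (b).

The KKT conditions give
$$(\mathbf X^j)^\top\mathbf X\hat c_j=n\hat\tau_j^2,\qquad\|(\mathbf X^{-j})^\top\mathbf X\hat c_j\|_\infty\le n\lambda_{(j)} .$$
Hence $\|\mathbf X\hat c_j\|_2^2\le n\hat\tau_j^2\le\|\mathbf X^j\|_2\|\mathbf X\hat c_j\|_2$. It follows that $\hat\tau_j\asymp1$, $\hat\omega_j\asymp1$ and $\|E_{(0,n]}\|_\infty\lesssim r(n)$.

The vector $\hat\theta_j=\hat\tau_j^{-2}\{c_j+(\hat c_j-c_j)\}$ is a linear combination of $\theta_j,e_1,\dots,e_p$ whose coefficients have bounded $\ell_1$ norm. So (a) extends to all of $V$. Finally, (c) follows from
$$E_I=\hat\Theta H_I+\frac{|I|}n\big(E_{(0,n]}-\hat\Theta H_{(0,n]}\big).\qquad∎$$

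### D.3 Proof of Lemma B.3

Append $-A$ to $A$ and $-W$ to $W$, so that sup norms become maxima. Put $b=2L/\nu$ and
$$S(x)=b^{-1}\log\sum_qe^{bx_q},\qquad\pi_q(x)=e^{b(x_q-S(x))}.$$
Then $\max x\le S(x)\le\max x+\nu$. Fix a smooth decreasing $\phi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The function $\Psi=\phi((S-z)/\nu)$ lies between $\mathbf 1\{\max x\le z\}$ and $\mathbf 1\{\max x\le z+2\nu\}$. It suffices to show that $|\mathbb E\Psi(A\xi)-\mathbb E\Psi(W)|\lesssim\varrho$ for every $z$.

We have $\nabla S=\pi$ and $\nabla^2S=b(\operatorname{diag}\pi-\pi\pi^\top)$. The third derivative of $S$ in direction $a$ is $b^2$ times the third central moment of $(a_q)$ under $\pi$. The chain rule and Hölder's inequality give
$$\sum_{q,q'}|\partial_q\partial_{q'}\Psi|\lesssim L\nu^{-2},\qquad|\partial_a^3\Psi|\lesssim L^2\nu^{-3}\sum_q\pi_q|a_q|^3.\tag{D.1}$$

Take $W$ independent of $\xi$. Let $a_i$ be the columns of $A$, and put $U=\sqrt t\,A\xi+\sqrt{1-t}\,W$. Gaussian integration by parts gives
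$$2\frac d{dt}\mathbb E\Psi(U)=\mathbb E\big\langle AA^\top-\Gamma,\nabla^2\Psi(U)\big\rangle+\sum_i\mathbb E\big[\xi_i\psi_i(\xi_i)-\psi_i'(\xi_i)\big],$$
where $\psi_i(x)=t^{-1/2}\partial_{a_i}\Psi(U^i+\sqrt t\,a_ix)$ and $U^i=U-\sqrt t\,a_i\xi_i$ is independent of $\xi_i$. The first term is $O(\varrho)$ by (D.1).

Since $b\|a_i\|_\infty\le1$, a shift by $\sqrt t\,a_ix$ changes each $\pi_q$ by a factor between $e^{-2|x|}$ and $e^{2|x|}$. This has two consequences:
$$|\psi_i''(x)|\lesssim L^2\nu^{-3}e^{2|x|}\sum_q\pi_q(U^i)|A_{qi}|^3,\qquad\mathbb E\pi_q(U)\ge\mathbb Ee^{-2|\xi_i|}\;\mathbb E\pi_q(U^i)\gtrsim\mathbb E\pi_q(U^i).$$
Expand $\psi_i$ and $\psi_i'$ at $0$. The terms in $\psi_i(0)$ and $\psi_i'(0)$ cancel in expectation, because $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2=1$. As $\mathbb E(1+|\xi_i|^3)e^{2|\xi_i|}\lesssim1$, the sum over $i$ is at most, in absolute value,
$$CL^2\nu^{-3}\sum_q\mathbb E\pi_q(U)\sum_i|A_{qi}|^3\le C\varrho .$$
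Integrating over $t\in(0,1)$ finishes the proof. ∎

### D.4 Proof of Lemma B.4

Write $M=\|W\|_\infty=\max_qv_q^\top G$, with $G$ standard Gaussian and at most $2N$ distinct vectors $v_q$. Almost surely $\nabla M$ is the maximizing $v_q$, and $G^\top\nabla M=M$. Let $\phi(x)=\min\{(x-z)_+,\nu\}$.

As a function of $G_i$, the product $\phi(M)\partial_iM$ is bounded and piecewise linear. All its jumps are upward, because $M$ is convex and $\phi\ge0$. One-dimensional Gaussian integration by parts therefore gives $\mathbb E[\phi'(M)(\partial_iM)^2]\le\mathbb E[G_i\phi(M)\partial_iM]$. Summing over $i$, and noting that $M$ has no atoms,
$$\mathbb E\big[\|\nabla M\|_2^2\,\mathbf 1\{z\le M\le z+\nu\}\big]\le\mathbb E[M\phi(M)]\le\nu\,\mathbb EM\lesssim\nu\sqrt L .$$
By Chebyshev's inequality, $M\ge\mathbb EM/2\gtrsim\sqrt L$ except with probability $O(1/L)$. By a union bound over $q$, $M\le2\sqrt L\,\|\nabla M\|_2$ except with probability $2Ne^{-2L}\le2e^{-L}$. Outside these two events $\|\nabla M\|_2\gtrsim1$, and the lemma follows. ∎

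## E Proof of Proposition 3.3

In both examples $\|\Sigma-\mathbf I\|_{\rm op}\to0$ and segments have length at least $n/3$. The RE conditions then follow from Bernstein's bound $\|H_I\|_\infty\lesssim r(|I|)$, since $(s+d)\sqrt{L/n}\to0$.

### E.1 Sparsity beyond (3.2)

**The model.** Let $p=n$ be an even fourth power. Take disjoint sets $\mathcal G$ and $S$ with $|\mathcal G|=n^{1/4}$ and $|S|=s=\lfloor\sqrt n/L^a\rfloor$. Let $\rho=K\sqrt{L/n}$. With all $\eta_{ij}$ and $\epsilon_i$ independent $N(0,1)$, set
$$X_{ij}=\eta_{ij}+\rho\,\mathbf 1\{j\in\mathcal G\}\sum_{l\in S}\eta_{il}.$$
Then $\Sigma\to\mathbf I$ because $\rho^2s|\mathcal G|\to0$, and $d\le2s$. For $j\in\mathcal G$ we have $\theta_j^\top X_i=\eta_{ij}$. The off-diagonal entries of $\Sigma$ lie in $[0,\rho]$ and equal $\rho$ on $\mathcal G\times S$.

Fix $K$ so large that the penalty $2\rho$ is admissible in (A.5), and that w.h.p. $\|H_I\|_\infty\le\rho|I|/2$ and $\|\mathbf X_I^\top\epsilon_I\|_\infty\le\rho|I|$ for all intervals with $|I|\ge n/3$. For a constant $b\ge3$, to be chosen last, take
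$$\beta=b\rho\mathbf 1_S,\qquad\tau_0=\tfrac12-b^{-2},\qquad\lambda_{(j)}=\lambda_{(k,n]}=2\rho,\qquad\lambda_{(0,k]}=2b\rho .$$
Assumptions (A.1)–(A.5) hold. Below, $c$ and $C$ do not depend on $b$, and $\mu=sL/\sqrt n\asymp L^{1-a}$.

**The statistic.** The off-diagonal entries of $\mathbf X^\top\mathbf X/n$ are at most $3\rho/2$ in absolute value. Since $s\rho\to0$, we also have $\|\mathbf X_I^\top Y_I\|_\infty/|I|\le(b+1+o(1))\rho<2b\rho$. By the KKT conditions, $\hat\Theta$ is diagonal and $\hat\beta_{(0,k]}=0$ for all $k$.

So $R_{(0,k]}=E_{(0,k]}\beta$, whose coordinates in $\mathcal G$ are all at least $cn\rho\cdot b\rho s\ge cbsL$. Lemma B.1 still gives $\|R_{(k,n]}\|_\infty\le CsL$. The other two errors in Step 2 of Section C.1 are $o(\mu)$. Hence w.h.p.
$$T\ge\max_{j\in\mathcal G}(A\epsilon)_{j,n/2}+(cb-C)\mu .$$

**The bootstrap.** Fix $k$, and let $J$ be the interval between $k$ and $\hat k$, so that $|J|\le2n/b^2+1$. Then
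$$\tilde\beta_i-\beta\mathbf 1\{i>k\}=(\hat\beta_{(\hat k,n]}-\beta)\mathbf 1\{i>\hat k\}\pm\beta\mathbf 1\{i\in J\}.$$
The last term is small, because Lemma B.2 gives
$$\|E_J\beta\|_\infty\le Cr(|J|)\|\beta\|_1\le CsL,\qquad\|\mathbf X_J\beta\|_2^2\le C|J|\|\beta\|_2^2+Cr(|J|)\|\beta\|_1^2\le CsL .$$
Thus $f_i=X_i^\top(\tilde\beta_i-\beta\mathbf 1\{i>k\})$ satisfies $\|f\|_2^2\le CsL$. Apply Lemma B.1 to $Y^*$ with this $f$, comparing with $0$ (sparsity zero) on $(0,k]$ and with $\beta$ on $(k,n]$. This gives $\|R_I^*\|_\infty\le CsL$ on both segments, so w.h.p.
$$T^*\le\|Ag\|_\infty+C\mu .$$

**Comparison.** Let $z_n=\sqrt{\log|\mathcal G|/2}$. Given $\epsilon$, the variables $(A\epsilon)_{j,n/2}$, $j\in\mathcal G$, are i.i.d. $N(0,\|\epsilon\|_2^2/(4n))$. The maximum of $m$ independent standard normals is $\sqrt{2\log m}+O_p(\log\log m/\sqrt{\log m})$. Since $a<3/2$, their maximum is $z_n+o_p(\mu)$.

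The vector $W$ of Step 3 consists of $|\mathcal G|$ independent Brownian bridges sampled at the times $k/n$. A bridge exceeds $z$ in absolute value with probability at most $2e^{-2z^2}$. So $1-F(z_n+\mu)\le2e^{-4z_n\mu}\to0$, and (C.6) transfers this to $\|Ag\|_\infty$.

With probability tending to one we therefore have $T\ge z_n+(cb-C)\mu$ and $T^*\le z_n+C\mu$. Choosing $b>2C/c$ proves the first claim. ∎

### E.2 A change outside the group

Let $p=n=2k_0+1$, $t_0=1/2$, $\tau_0=k_0/n$ and $m=k_0+1$, so that $\mathcal K=\{k_0,m\}$. All design entries and errors are independent. The entries $X_{i1}$ equal $0$ with probability $1/2$ and $\pm\sqrt2$ with probability $1/4$ each. The other entries and the errors are $N(0,1)$. Take $\mathcal G=\{2,\dots,p\}$, $\beta^{(1)}=0$ and $\beta^{(2)}=be_1$.

Suppose first that $X_{m1}=0$. The first coefficient of observation $m$ then affects neither the responses nor the $\mathcal G$-coordinates of the centering. So for each split $k$ we may take $\beta_i=\beta^{(2)}\mathbf 1\{i>k\}$, and take $\tilde\beta_i$ to be this vector plus the lasso error on the segment of $\hat k$ containing $i$. Every segment is now homogeneous. Steps 1 and 2 of Section C.1 apply with each segment's own coefficient vector, and give $T^*\lesssim\sqrt L$ w.h.p., uniformly in $b$.

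Suppose next that $X_{m1}\ne0$, and let $b\to\infty$ with $\mathbf X$ and $\epsilon$ fixed. Each $\mathbf X_I$ has full row rank almost surely, so the KKT conditions keep all lasso residuals bounded. Hence $\hat\sigma$ and $\breve\beta_I-\hat\beta_I$ stay bounded, and
$$\mathbf X_{(0,m]}\hat\beta_{(0,m]}=bX_{m1}e_m+O(1).$$
W.h.p. the first column of $\mathbf X_{(0,m]}$ is not a multiple of $e_m$, which forces $\|\hat\beta_{(0,m]}\|_{\mathcal G}\to\infty$. Lemma B.1 keeps $\|\hat\beta_{(m,n]}\|_{\mathcal G}$ bounded w.h.p. Thus $T\to\infty$.

We can therefore choose $b=b_n$ so that $\mathbb P(T>n)\ge1/2-o(1)$. But $\mathbb P(T^*>n\mid\mathbf X,Y)=o_p(1)$ on the event $\{X_{m1}=0\}$, which has probability $1/2$. This proves the second claim. ∎
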